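\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nomi}{\mathbf{i}}
\newcommand{\nomj}{\mathbf{j}}
\newcommand{\nomk}{\mathbf{k}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\HL}{\mathcal{H}(@,\dn)}
\newcommand{\ALBA}{\mathsf{ALBA}^{\downarrow}}
\newcommand{\SUB}{\mathsf{SUB}^{\downarrow}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\Pure}{\mathsf{Pure}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Sahlqvist Correspondence\\ for Hybrid Logic with Binder}
\author{Claude}
\date{Autonomous unpublished manuscript}

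\begin{document}
\maketitle

\begin{abstract}
Zhao proved that every Sahlqvist inequality of the hybrid language $\HL$ has an
effectively computable first-order correspondent on Kripke frames. We give a short
proof of this theorem, in which the rewriting calculus $\ALBA$ is replaced by an
explicit substitution. One induction on subformulas shows that a Sahlqvist inequality
defines the same frames as finitely many of its own pure substitution instances. The
standard translation of these instances is the correspondent.
\end{abstract}

\section{Introduction}

\paragraph{Hybrid Logic}
The language $\HL$ adds to modal logic three devices for speaking about individual
worlds. A nominal $\nomi$ names a world, the operator $@_{\nomi}$ moves the evaluation
to that world, and the binder $\dn x$ stores the world of evaluation in the
variable~$x$.

\paragraph{Correspondence Theory}
Validity on a frame is a second-order condition, because it quantifies over valuations.
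Sahlqvist \cite{Sa75} and van Benthem \cite{vB83} found a class of modal formulas for
which it suffices to test certain definable minimal valuations, so that the condition
is first-order. The usual proofs \cite[Section 3.6]{BRV01}, \cite{CPS17} expose these
valuations by rewriting: disjunctions are distributed, diamonds are pulled out, and
boxed atoms are separated from the rest. The algorithms $\mathsf{SQEMA}$ \cite{CGV06}
and $\mathsf{ALBA}$ \cite{CP12} organize such rewriting into calculi.

\paragraph{Correspondence Theory for Hybrid Logic}
For hybrid languages without the binder, Sahlqvist theory was developed by Goranko and
Vakarelov \cite{GV01}, ten Cate, Marx and Viana \cite{tCMV05}, and Conradie and
Robinson \cite{CR17}, among others. Zhao \cite{Zh21} introduced Sahlqvist inequalities
for $\HL$ (Definition \ref{def:sahl} below) and proved the following.

\begin{theorem}[Zhao]\label{thm:main}
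From any Sahlqvist inequality $\phi\leq\psi$ of $\HL$ one can compute a first-order
sentence that is true in exactly those Kripke frames on which $\phi\leq\psi$ is valid.
\end{theorem}

The proof in \cite{Zh21}, the only one we know of, enlarges the language by converse
modalities, global modalities and state quantifiers. It sets up a calculus $\ALBA$ with
several dozen rules, verifies the rules, and follows the shape of a Sahlqvist input
through the stages of a run.

\paragraph{Pure substitution instances}
We write the minimal valuations down directly, in $\HL$ itself. Put $\phi\land\neg\psi$
in negation normal form, after complementing some variables if necessary, and consider
an unnegated occurrence of $p$. Form a word $B$ by writing $@_{\nomi}$ and then the
unary operators above this occurrence, each diamond being replaced by $@_{\nomj}$ for
a nominal $\nomj$ of its own. Then
\[
\dn y.\neg B\neg y
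\]
defines the set of worlds at which the occurrence is evaluated. We substitute
disjunctions of these sentences for $p$. A single induction (Proposition
\ref{prop:main}) shows that the resulting instances suffice. There is no expanded
language, no residuation and no Ackermann lemma. The distribution and prenexing steps
of the classical proof are not needed either.

Thus Theorem \ref{thm:main} is proved for the whole class of \cite{Zh21}, with a
different algorithm. The correctness of the rules of $\ALBA$ is neither used nor
reproved. No input is lost by the change: every inequality on which $\ALBA$ succeeds
reduces to Sahlqvist inequalities (Proposition \ref{prop:alba}).

Several ingredients are borrowed. Substituting minimal valuations is the method of
\cite{Sa75,vB83}, and condition $(\ast)$ below is essentially Sahlqvist's original
condition, as stated in \cite{SV89}. Naming the witness of a diamond by a nominal is
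what the approximation rules of \cite{CGV06,CP12,Zh21} do. Pure equivalents of
Sahlqvist formulas were obtained in \cite{GV01} with the help of converse modalities.
The sentence $\dn y.@_{\nomi}\Diamond y$, which defines the successors of $\nomi$, is
familiar from the axiomatization of $\HL$ in \cite{BtC06,tC05}. Our contribution is to
extend this last device to whole branches, and to see that the substitution can then be
verified on the negation normal form as it stands.

\paragraph{Structure of the paper}
Sections \ref{sec:prelim}--\ref{sec:sahl} contain the definitions and one lemma.
Section \ref{sec:alg} describes the algorithm. Its soundness (Section \ref{sec:sound})
and its success on Sahlqvist inequalities (Section \ref{sec:success}) together give
Theorem \ref{thm:main}. Section \ref{sec:further} records three complements that the
proof does not use, and Section \ref{sec:concl} concludes.

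\section{Preliminaries on hybrid logic with binder}\label{sec:prelim}

\subsection{Language and Syntax}

We fix disjoint countably infinite sets of propositional variables $p$, nominals
$\nomi$ and state variables $x$. A \emph{term} $t$ is a nominal or a state variable.
The formulas of $\HL$ are given by
\[
\phi::=p\mid t\mid\bot\mid\top\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid
\phi\to\phi\mid\Box\phi\mid\Diamond\phi\mid @_t\phi\mid\dn x.\phi .
\]
A formula is \emph{pure} if it has no propositional variables, and a \emph{sentence}
if it has no free state variables. An \emph{inequality} is an expression
$\phi\leq\psi$.

\subsection{Semantics}

A \emph{frame} $\F=(W,R)$ is a non-empty set with a binary relation. A \emph{model}
$\M=(\F,V)$ adds a valuation, which gives a set $V(p)\subseteq W$ for each $p$ and a
world $V(\nomi)\in W$ for each $\nomi$. An \emph{assignment} $g$ maps state variables
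to worlds, and $g^x_w$ is $g$ with the value of $x$ changed to $w$. We write $t^g$ for
$V(t)$ if $t$ is a nominal, and for $g(t)$ otherwise. Formulas are evaluated at
\emph{points}, that is, at pairs $(g,w)$. The Boolean clauses are the classical ones,
and
\[
\begin{array}{lcl}
\M,g,w\Vdash p & \text{iff} & w\in V(p),\\
\M,g,w\Vdash t & \text{iff} & w=t^g,\\
\M,g,w\Vdash\Box\phi & \text{iff} & \M,g,v\Vdash\phi\text{ for all $v$ with }Rwv,\\
\M,g,w\Vdash\Diamond\phi & \text{iff} & \M,g,v\Vdash\phi\text{ for some $v$ with }Rwv,\\
\M,g,w\Vdash @_t\phi & \text{iff} & \M,g,t^g\Vdash\phi,\\
\M,g,w\Vdash\dn x.\phi & \text{iff} & \M,g^x_w,w\Vdash\phi.
\end{array}
\]
We write $\F\Vdash\phi$ if $\phi$ is \emph{valid} on $\F$, that is, true at every
point of every model on $\F$. By $\F\Vdash\phi\leq\psi$ we mean
$\F\Vdash\phi\to\psi$.

The truth of a sentence does not depend on the assignment. So if $\sigma$ substitutes
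sentences for propositional variables, we can let $V^\sigma(p)$ be the set of worlds
where $\sigma(p)$ is true in $(\F,V)$, and let $V^\sigma$ agree with $V$ on nominals.
By an immediate induction on $\phi$,
\begin{equation}\label{eq:subst}
(\F,V),g,w\Vdash\sigma(\phi)\quad\text{iff}\quad(\F,V^\sigma),g,w\Vdash\phi .
\end{equation}

\section{Preliminaries on algorithmic correspondence}

\subsection{Prefixes}

\begin{definition}
A \emph{prefix} is a finite word in the operators $\Box$, $@_t$, $\dn x$ that begins
with $@_{\nomi}$ for some nominal $\nomi$. Given a model and an assignment $h$, the
set $X_h(B)$ of points \emph{reached} by the prefix $B$ is defined by
\begin{align*}
X_h(@_{\nomi})&=\{(h,V(\nomi))\},\\
X_h(B\,\Box)&=\{(g,v):(g,w)\in X_h(B),\ Rwv\},\\
X_h(B\,@_t)&=\{(g,t^g):(g,w)\in X_h(B)\},\\
X_h(B\,\dn x)&=\{(g^x_w,w):(g,w)\in X_h(B)\}.
\end{align*}
\end{definition}

The set $X_h(B)$ depends on $V$ only through the nominals in $B$, and it is a
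singleton if $B$ contains no $\Box$. For $O\in\{\Box,@_t,\dn x\}$, the truth clause
for $O$ gives
\begin{equation}\label{eq:step}
O\alpha\text{ is true throughout }X_h(B)\quad\text{iff}\quad
\alpha\text{ is true throughout }X_h(BO).
\end{equation}

\begin{lemma}\label{lem:def}
If $y$ does not occur in the prefix $B$, then $\M,h,u\Vdash\dn y.\neg B\neg y$ iff $u$
is the world of some point of $X_h(B)$.
\end{lemma}

\begin{proof}
Put $h'=h^y_u$. The left-hand side says that $B\neg y$ is false at $(h',u)$. By
repeated use of \eqref{eq:step}, this means that $y$ is true at some point of
$X_{h'}(B)$. As $y$ does not occur in $B$, we have
$X_{h'}(B)=\{(g^y_u,w):(g,w)\in X_h(B)\}$. Finally, $y$ is true at $(g^y_u,w)$ iff
$w=u$.
\end{proof}

\subsection{The standard translation}

Only pure formulas need to be translated. We regard all terms as first-order
variables, and take $z,z',\dots$ to be further variables. The translation $ST_z$
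commutes with the Boolean connectives, and, with $z'$ fresh,
\begin{align*}
ST_z(t)&:=(z=t),\\
ST_z(\Box\phi)&:=\forall z'(Rzz'\to ST_{z'}(\phi)),\\
ST_z(\Diamond\phi)&:=\exists z'(Rzz'\land ST_{z'}(\phi)),\\
ST_z(@_t\phi)&:=\exists z'(z'=t\land ST_{z'}(\phi)),\\
ST_z(\dn x.\phi)&:=\exists x(x=z\land ST_z(\phi)).
\end{align*}
These clauses restate the truth definition. Hence a pure formula $\pi$ is valid on
$\F$ iff $\F$ satisfies the universal closure of $ST_z(\pi)$.

\section{Sahlqvist inequalities}\label{sec:sahl}

We recall the class defined in \cite[Section 4]{Zh21}. The \emph{signed generation
tree} $+\phi$ (or $-\phi$) is the syntax tree of $\phi$ with the sign $+$ (or $-$) at
the root, where $@_t$ and $\dn x$ count as unary connectives. The sign changes on
passing to the argument of $\neg$ or to the first argument of $\to$, and is inherited
otherwise. Signed connectives are classified as follows; some belong to both classes.
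\[
\begin{array}{c|c|c}
 & \text{Outer} & \text{Inner}\\ \hline
+ & \lor,\ \land,\ \Diamond,\ \neg,\ \dn x,\ @_t & \land,\ \Box,\ \neg,\ \dn x,\ @_t\\
- & \land,\ \lor,\ \Box,\ \neg,\ \dn x,\ @_t,\ \to & \lor,\ \Diamond,\ \neg,\ \dn x,\ @_t
\end{array}
\]
An \emph{order-type} $\epsilon$ assigns $1$ or $\partial$ to each propositional
variable of the inequality at hand. The \emph{$\epsilon$-critical} leaves are the
leaves $+p$ with $\epsilon(p)=1$ and the leaves $-p$ with $\epsilon(p)=\partial$.

\begin{definition}\label{def:sahl}
A branch is \emph{excellent} if its connectives, read from the root, form a sequence
of outer nodes followed by a sequence of inner nodes; either sequence may be empty. The
inequality $\phi\leq\psi$ is \emph{$\epsilon$-Sahlqvist} if all branches of $+\phi$
and $-\psi$ that end in $\epsilon$-critical leaves are excellent. It is
\emph{Sahlqvist} if this holds for some $\epsilon$.
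\end{definition}

\section{The algorithm $\SUB$}\label{sec:alg}

The input is an inequality $\phi\leq\psi$.

\begin{enumerate}
\item \textbf{Negation normal form.}
Take an order-type $\epsilon$. Obtain $\phi'\leq\psi'$ from the input by replacing the
free state variables by distinct fresh nominals, and each $p$ with
$\epsilon(p)=\partial$ by $\neg p$. Let $\theta$ be the negation normal form of the
sentence $\phi'\land\neg\psi'$: eliminate $\to$ and push negations to the atoms, using
that $\neg$ commutes with $@_t$ and $\dn x$.

From now on a \emph{subformula} is an occurrence of a subformula in $\theta$, and
negated atoms count as leaves. Let $L$ be the set of leaves that are unnegated
propositional variables. A subformula is \emph{active} if it contains a member of $L$.
Test the following condition:
\begin{center}
$(\ast)$\quad no active subformula $\alpha\lor\beta$ or $\Diamond\alpha$ is in the
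scope of a $\Box$.
\end{center}
Continue with the first $\epsilon$ that passes the test. If none of the finitely many
order-types does, report failure.

\item \textbf{The substitutions.}
Take a fresh state variable $y$, a fresh nominal $\nomi$, and a separate fresh nominal
$\nomj_\chi$ for each subformula $\chi=\Diamond\alpha$. Give each subformula $\chi$ a
prefix $B_\chi$, starting from $B_\theta=@_{\nomi}$:
\[
\begin{array}{ll}
B_\alpha=B_\beta=B_\chi & \text{if $\chi=\alpha\land\beta$ or $\chi=\alpha\lor\beta$},\\
B_\alpha=B_\chi\,O & \text{if $\chi=O\alpha$ with $O\in\{\Box,@_t,\dn x\}$},\\
B_\alpha=B_\chi\,@_{\nomj_\chi} & \text{if $\chi=\Diamond\alpha$}.
\end{array}
\]
For $S\subseteq L$ put
\[
\sigma_S(p):=\bigvee\{\dn y.\neg B_\ell\neg y\ :\ \ell\in S\text{ is an occurrence of }p\},
\]
where the empty disjunction is $\bot$. Since $\theta$ is a sentence and $B_\ell$
retains every binder above $\ell$, each $\sigma_S(p)$ is a pure sentence.

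\item \textbf{Output.}
Let $\Pure(\phi\leq\psi)=\{\sigma_S(\phi'\to\psi'):S\subseteq L\}$. Return the
conjunction $\FO(\phi\leq\psi)$ of the universal closures of $ST_z(\pi)$ for
$\pi\in\Pure(\phi\leq\psi)$.
\end{enumerate}

\begin{example}
For $\Diamond\Box\dn x.\Box @_x p\leq p$ and $\epsilon(p)=1$ we get
$\theta=(\Diamond\Box\dn x.\Box @_x p)\land\neg p$. The only leaf $\ell\in L$ has the
prefix $@_{\nomi}@_{\nomj}\Box\dn x.\Box @_x$. Thus $\sigma_{\{\ell\}}(p)$ is
equivalent to $\dn y.@_{\nomj}\Diamond\dn x.\Diamond @_x y$, which defines the
successors of $\nomj$ that themselves have a successor. If $Rwv$ but not $Rvw$, and
$\nomj$ names $v$, then the corresponding instance fails at $w$. The inequality is
valid on symmetric frames, so it defines symmetry.
\end{example}

\section{Soundness of $\SUB$}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
Suppose that $\SUB$ does not report failure on $\phi\leq\psi$. Then the following are
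equivalent for every frame $\F$:
\begin{enumerate}
\item[(a)] $\F\Vdash\phi\leq\psi$;
\item[(b)] $\F\Vdash\phi'\to\psi'$;
\item[(c)] $\F\Vdash\sigma_S(\phi'\to\psi')$ for all $S\subseteq L$;
\item[(d)] $\F\models\FO(\phi\leq\psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Validity quantifies over the values of nominals and of free state variables alike, and
$W\setminus V(p)$ ranges over all subsets of $W$ when $V(p)$ does. So (a) and (b) are
equivalent. The standard translation makes (c) and (d) equivalent, and (b) implies (c)
by \eqref{eq:subst}. As $\theta$ is equivalent to $\neg(\phi'\to\psi')$, the next
proposition and \eqref{eq:subst} show that if (b) fails, then so does (c).
\end{proof}

\begin{proposition}\label{prop:main}
Suppose that $\theta$ satisfies $(\ast)$ and is true at $(h,w_0)$ in some model on
$\F$. Then $\theta$ is true at $(h,w_0)$ in $(\F,V^{\sigma_S})$ for some valuation $V$
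and some $S\subseteq L$.
\end{proposition}

\begin{proof}
Let $\M=(\F,V)$ be the given model. Write $X_\chi$ for $X_h(B_\chi)$, and say that a
subformula $\chi$ \emph{holds} in a model if it is true there at every point of
$X_\chi$. If $\chi$ is an active disjunction or diamond, then $B_\chi$ contains no
$\Box$ by $(\ast)$, so $X_\chi$ is a singleton.

\emph{The nominals.}
The nominals $\nomi$ and $\nomj_\chi$ do not occur in $\theta$, so we may reset their
values without affecting the truth of any subformula at any point. Put $V(\nomi)=w_0$.
Then go through the active subformulas $\chi=\Diamond\alpha$ from the root downwards.
When we come to $\chi$, the nominals of $B_\chi$ have their final values, so
$X_\chi=\{(g,w)\}$ is determined. If $\chi$ is true at $(g,w)$, let $V(\nomj_\chi)$ be
a world $v$ such that $Rwv$ and $\alpha$ is true at $(g,v)$. Otherwise leave
$V(\nomj_\chi)$ as it is.

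\emph{The set $S$.}
Let $S$ consist of the members of $L$ that hold in $\M$. Put $V'=V^{\sigma_S}$ and
$\M'=(\F,V')$. By Lemma \ref{lem:def},
\[
V'(p)=\{w:(g,w)\in X_\ell\text{ for some $g$ and some occurrence $\ell\in S$ of $p$}\}.
\]
Hence $V'(p)\subseteq V(p)$ for every $p$, by the choice of $S$. The two models agree
on nominals, so they have the same sets $X_\chi$.

\emph{The induction.}
We show that every subformula $\chi$ that holds in $\M$ also holds in $\M'$. If $\chi$
is not active, it is built by monotone connectives from pure leaves and leaves
$\neg p$, so the inclusions $V'(p)\subseteq V(p)$ suffice. Let $\chi$ be active.
\begin{itemize}
\item $\chi=p$. Then $\chi\in S$, so all worlds of $X_\chi$ lie in $V'(p)$.
\item $\chi=\alpha\land\beta$. Here $X_\alpha=X_\beta=X_\chi$. In either model, $\chi$
holds iff both $\alpha$ and $\beta$ hold, and the induction hypothesis applies.
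\item $\chi=\alpha\lor\beta$. Here $X_\alpha=X_\beta=X_\chi$ is a singleton. In either
model, $\chi$ holds iff $\alpha$ or $\beta$ holds, and the induction hypothesis
applies.
\item $\chi=O\alpha$ with $O\in\{\Box,@_t,\dn x\}$. By \eqref{eq:step}, in either
model $\chi$ holds iff $\alpha$ holds, and the induction hypothesis applies.
\item $\chi=\Diamond\alpha$. By the choice of $V(\nomj_\chi)$, we have
$X_\chi=\{(g,w)\}$ and $X_\alpha=\{(g,v)\}$, where $Rwv$ and $\alpha$ holds in $\M$.
By the induction hypothesis $\M',g,v\Vdash\alpha$, so $\M',g,w\Vdash\chi$.
\end{itemize}
Since $X_\theta=\{(h,w_0)\}$, the case $\chi=\theta$ is the proposition.
\end{proof}

\section{Success of $\SUB$}\label{sec:success}

\begin{theorem}[Success]\label{thm:success}
If $\phi\leq\psi$ is $\epsilon$-Sahlqvist, then the sentence $\theta$ formed with
$\epsilon$ satisfies $(\ast)$. Hence $\SUB$ never reports failure on a Sahlqvist
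inequality.
\end{theorem}

\begin{proof}
The two conjuncts of $\theta$ arise from the trees $+\phi$ and $-\psi$ node by node.
The $\epsilon$-critical leaves become exactly the members of $L$. Negation nodes
disappear, the nodes for $@$ and $\dn$ keep their kind, and the others change as
follows:
\[
\begin{array}{c|c|c|c|c}
\text{signed node} & {+\land},\ {-\lor},\ {-{\to}} & {+\lor},\ {-\land},\ {+{\to}} &
{+\Box},\ {-\Diamond} & {+\Diamond},\ {-\Box}\\ \hline
\text{node of }\theta & \land & \lor & \Box & \Diamond
\end{array}
\]
A node that becomes $\Box$ is not outer. On an excellent branch, all connectives below
it are therefore inner, and no inner node becomes $\lor$ or $\Diamond$.
\end{proof}

Theorems \ref{thm:sound} and \ref{thm:success} together prove Theorem \ref{thm:main}.

\section{Complements}\label{sec:further}

\subsection{The inputs handled by $\ALBA$}

The calculus $\ALBA$ also succeeds on some inequalities that are not Sahlqvist. This
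is due to its preprocessing alone. Preprocessing applies distributive laws, splits
$\alpha\lor\beta\leq\gamma$ and $\alpha\leq\beta\land\gamma$ in two, and replaces a
variable that occurs with only one sign by its least favourable value, $\bot$ or
$\top$. It thus yields finitely many inequalities $\phi_k\leq\psi_k$ that jointly
define the same frames as the input.

\begin{proposition}\label{prop:alba}
If $\ALBA$ succeeds on an inequality, then every $\phi_k\leq\psi_k$ is Sahlqvist.
Hence $\bigwedge_k\FO(\phi_k\leq\psi_k)$ is a correspondent of that inequality.
\end{proposition}

\begin{proof}
We refer to the list of rules in \cite[Section 5]{Zh21}. The reduction stage starts
from $\nomi_0\leq\phi_k$ and $\psi_k\leq\neg\nomi_1$, and runs through four substages
in order. Sign right-hand sides with $+$ and left-hand sides with $-$, so that we
begin with the trees $+\phi_k$ and $-\psi_k$.

A rule of Substages 1--3 discards no occurrence of a propositional variable. From the
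branch of such an occurrence it removes at most the top node, and the other nodes keep
their signs; new nodes may be added on top. The removed node is outer in Substage 1 and
inner in Substage 2, and Substage 3 removes none. In Substage 4, eliminating one
variable leaves the branches of the others intact. To eliminate $p$, either every $+p$
or every $-p$ must be an entire side of an inequality. Put $\epsilon(p)=1$ or
$\epsilon(p)=\partial$ accordingly. Then all connectives on the branch of an
$\epsilon$-critical leaf of $+\phi_k$ or $-\psi_k$ have been removed from the root
downwards, first in Substage 1 and then in Substage 2. So this branch is excellent.
\end{proof}

\subsection{The size of the correspondent}

On frames with at least two worlds, one instance can replace the $2^{|L|}$ instances
above. Take fresh nominals $\nomk_\ell$ for $\ell\in L$, and let $\sigma(p)$ be the
disjunction of the sentences $@_{\nomi}\nomk_\ell\land\dn y.\neg B_\ell\neg y$ over
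all occurrences $\ell\in L$ of $p$. In any model, $\sigma(p)$ agrees with
$\sigma_S(p)$ for $S=\{\ell:V(\nomk_\ell)=V(\nomi)\}$. If there are two worlds, every
$S$ is obtained by varying the values of the $\nomk_\ell$ alone. So on these frames
condition (c) amounts to the validity of $\sigma(\phi'\to\psi')$. The two one-world
frames can be tested by truth tables, and the answers recorded in a clause of constant
size. Hence a Sahlqvist inequality with $n$ symbols has a computable correspondent with
$O(n^3)$ symbols.

\subsection{Completeness}

Let $\mathbf{K}_{\HL}+\Sigma$ be the Hilbert system for $\HL$ of \cite{tC05},
reproduced in \cite[Section 2.3]{Zh22}, with the additional axioms $\Sigma$. Its rules
allow the substitution of sentences for propositional variables. If $\Pi$ is a set of
pure sentences, then $\mathbf{K}_{\HL}+\Pi$ is strongly complete for the class of
frames validating $\Pi$ \cite[Theorem 9.4.4]{tC05}. Zhao \cite{Zh22} used this to prove
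completeness for \emph{skeletal} Sahlqvist axioms, whose critical branches have outer
nodes only. The same deduction now works without that restriction.

\begin{corollary}
Let $\Sigma$ be a set of sentences $\phi\to\psi$ such that each $\phi\leq\psi$ is
Sahlqvist. Then $\mathbf{K}_{\HL}+\Sigma$ is strongly complete for the class of frames
validating $\Sigma$.
\end{corollary}

\begin{proof}
Let $\Pi$ be the union of the sets $\Pure(\phi\leq\psi)$. By Theorems \ref{thm:sound}
and \ref{thm:success}, $\Pi$ and $\Sigma$ define the same frames, so
$\mathbf{K}_{\HL}+\Pi$ is strongly complete for them. Every member of $\Pi$ is a
substitution instance of a member of $\Sigma$. Hence $\mathbf{K}_{\HL}+\Sigma$ derives
whatever $\mathbf{K}_{\HL}+\Pi$ derives.
\end{proof}

\section{Conclusion}\label{sec:concl}

With the binder, the minimal valuations of a Sahlqvist inequality can be defined in the
language of the inequality, one branch at a time. The Sahlqvist condition serves a
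single purpose in the argument: it ensures that each active disjunction or diamond is
evaluated at one point, so that one disjunct or one witness can be chosen for it.

\begin{thebibliography}{99}

\bibitem{vB83}
J.~van Benthem.
\emph{Modal Logic and Classical Logic}. Bibliopolis, 1983.

\bibitem{BtC06}
P.~Blackburn and B.~ten Cate.
Pure extensions, proof rules, and hybrid axiomatics.
\emph{Studia Logica}, 84:277--322, 2006.

\bibitem{BRV01}
P.~Blackburn, M.~de Rijke, and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{tC05}
B.~ten Cate.
\emph{Model Theory for Extended Modal Languages}.
PhD thesis, University of Amsterdam, ILLC Dissertation Series DS-2005-01, 2005.

\bibitem{tCMV05}
B.~ten Cate, M.~Marx, and P.~Viana.
Hybrid logics with Sahlqvist axioms.
\emph{Logic Journal of the IGPL}, 13(3):293--300, 2005.

\bibitem{CGV06}
W.~Conradie, V.~Goranko, and D.~Vakarelov.
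Algorithmic correspondence and completeness in modal logic. I. The core algorithm SQEMA.
\emph{Logical Methods in Computer Science}, 2(1), 2006.

\bibitem{CP12}
W.~Conradie and A.~Palmigiano.
Algorithmic correspondence and canonicity for distributive modal logic.
\emph{Annals of Pure and Applied Logic}, 163(3):338--376, 2012.

\bibitem{CPS17}
W.~Conradie, A.~Palmigiano, and S.~Sourabh.
Algebraic modal correspondence: Sahlqvist and beyond.
\emph{Journal of Logical and Algebraic Methods in Programming}, 91:60--84, 2017.

\bibitem{CR17}
W.~Conradie and C.~Robinson.
On Sahlqvist theory for hybrid logics.
\emph{Journal of Logic and Computation}, 27(3):867--900, 2017.

\bibitem{GV01}
V.~Goranko and D.~Vakarelov.
Sahlqvist formulas in hybrid polyadic modal logics.
\emph{Journal of Logic and Computation}, 11(5):737--754, 2001.

\bibitem{Sa75}
H.~Sahlqvist.
Completeness and correspondence in the first and second order semantics for modal logic.
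In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 110--143.
North-Holland, 1975.

\bibitem{SV89}
G.~Sambin and V.~Vaccaro.
A new proof of Sahlqvist's theorem on modal definability and completeness.
\emph{Journal of Symbolic Logic}, 54(3):992--999, 1989.

\bibitem{Zh21}
Z.~Zhao.
Algorithmic correspondence for hybrid logic with binder.
arXiv:2102.13291, 2021.

\bibitem{Zh22}
Z.~Zhao.
Sahlqvist-type completeness theory for hybrid logic with binder.
arXiv:2207.01288, 2022.

\end{thebibliography}

\end{document}
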